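# The Complexity of Descent without Objective Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quasi-likelihood estimation and related problems, the gradient has a closed form while the objective is an integral. One would like to find a stationary point that is no worse than the starting point without computing that integral. We determine the computational complexity of this task. With two parameters it is #P-hard: one answer can be used to evaluate an arbitrary objective of this kind. With five or more parameters it is complete for $\mathrm{PLS}^{\#\mathrm P}$, local search with a counting oracle. Both results persist if the optimality gap may grow by any prescribed factor. In contrast, the task lies in PLS when the objective is cheap, and in PPAD when descent is not required. We then show that every sufficiently smooth objective with a cheap gradient can be simulated by a quasi-likelihood whose numbers of parameters and observations depend only on the dimension. For quasi-likelihoods of fixed size, descent to a stationary point is $\mathrm{PLS}^{\#\mathrm P}$-complete, and finding any stationary point is PPAD-complete.

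**Keywords** Objective-Function-Free Optimization · Quasi-likelihood · Local Search · Counting Complexity

**Mathematics Subject Classification** 90C60 · 90C30 · 68Q17

## 1 Introduction

Quasi-likelihood estimation [18] fits a regression model from its mean and variance alone. With the identity link, responses $y_i$, covariates $x_i\in\mathbb R^n$ and offsets $o_i$, it minimizes

$$F(\theta)=-\sum_{i=1}^m\int_0^{o_i+x_i^\intercal\theta}\frac{y_i-\mu}{V(\mu)}\,d\mu, \tag{1}$$

where $V>0$ is the variance function. A gradient costs $m$ evaluations of $V$, whereas an objective value costs $m$ numerical integrations.

This imbalance favors objective-function-free optimization (OFFO) methods [9]. Varner and Patel [17] showed that a broad family of these methods can drive the optimality gap to infinity. They proposed a method that evaluates the objective only at certain events, and they judged all methods on two criteria: reaching an approximate stationary point, and improving on the starting value. Their counterexamples apply to a particular one-dimensional model of OFFO methods, so they do not determine the intrinsic cost of meeting both criteria.

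Several results bear on that cost (see Table 1). Objective values reduce the query complexity of stationarity in one dimension [4]. When the objective and gradient are both cheap, finding a stationary point is CLS-complete on a box, where $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [6], and PLS-complete without constraints [10]. Closest to our work, the problem on a square is PPAD-complete when the input is only a circuit that is promised to be a gradient [14, Corollary 1]. These results concern stationarity alone, which can be verified efficiently. None of these classes contains an NP-hard problem unless $\mathrm{NP}=\mathrm{coNP}$.

**Table 1.** Complexity on a box. Descent asks for a stationary point that is no worse than a given start.

| Task | Objective and gradient cheap | Only gradient cheap | Form (1), with $n,m$ fixed |
|---|---|---|---|
| Stationary | CLS-complete [6] | PPAD-complete [14] | PPAD-complete (Theorem 5) |
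| Descent | PLS-complete (Remark 4; cf. [10]) | $\mathrm{PLS}^{\#\mathrm P}$-complete (Theorem 2) | $\mathrm{PLS}^{\#\mathrm P}$-complete (Theorem 4) |

Integration is #P-hard [8], so *checking* descent is hard. However, a method need not check it. Gradient descent with small steps descends without knowing any objective value, and every stationary point below the start is an acceptable answer. Can descent be *achieved* more cheaply than the objective can be computed?

We show that, in the worst case, it cannot. First, one solution of a two-dimensional descent problem suffices to evaluate any objective with a cheap gradient. Second, descent is complete for local search with a counting oracle, so running a descent method on top of numerical integration is optimal up to polynomial-time reductions. Third, this complexity is already present in (1) with a fixed number of parameters and observations.

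Section 2 formulates the problems. Section 3 proves the two-dimensional result, Section 4 proves completeness, and Section 5 treats quasi-likelihoods. Section 6 concludes.

## 2 Problem Formulation

We minimize $F$ over a box $B\subset\mathbb R^n$ with rational corners, and write $\dot F$ for the gradient. Remark 5 removes the box. All numbers are written in binary. A function is *cheap* if a given program evaluates it exactly at rational arguments, in time polynomial in the lengths of the instance and the argument.

**Assumption 1.** On $B$, the gradient is bounded by $L$ and is $L$-Lipschitz, where $L$ is part of the input.

**Assumption 2.** The gradient is cheap.

No program for $F$ is supplied. The assumptions are promises, and every instance that we construct satisfies them.

**Definition 1.** A point $\theta\in B$ is *$\epsilon$-stationary* if, for each $i$, we have $\partial_iF(\theta)\le\epsilon$ unless $\theta_i$ is at its lower bound, and $\partial_iF(\theta)\ge-\epsilon$ unless $\theta_i$ is at its upper bound.

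At such a point, every feasible direction $\xi$ satisfies

$$\dot F(\theta)^\intercal\xi\ge-\epsilon\|\xi\|_1. \tag{2}$$

**Definition 2.** Given $\epsilon>0$, the problem **Stationary** asks for a rational $\epsilon$-stationary point. Given also a rational $\theta_0\in B$, the problem **Descent** asks for one with $F(\theta)\le F(\theta_0)$.

A function is in #P if it is a sum of exponentially many cheap bits. Counting the satisfying assignments of a formula, #SAT, is complete for this class [16]. The class PLS [11] consists of the search problems that reduce in polynomial time to the following one: given circuits $\mathrm{nbr}:\{0,1\}^d\to\{0,1\}^d$ and $\mathrm{cost}:\{0,1\}^d\to\{0,\dots,K\}$, find $u$ with

$$\mathrm{cost}(\mathrm{nbr}(u))\ge\mathrm{cost}(u). \tag{3}$$

The class $\mathrm{PLS}^{\#\mathrm P}$ is defined in the same way, with #SAT gates allowed in both circuits. Our reductions use no oracle.

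**Remark 1.** Gradient descent solves both problems in time polynomial in $L$, $1/\epsilon$ and the diameter of $B$. As in [6, 10, 14], our results therefore concern the cost as a function of the *bit lengths* of these quantities.

We call a function *smooth* if its Hessian is Lipschitz on the bounded set in question. Let $s(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $s$ is smooth and $0\le s'\le2$. Define

$$\sigma(t)=s(2t-\tfrac12),\qquad \pi(t)=\sigma(t+1)-\sigma(t),\qquad P(t)=s\big(16\,\mathrm{dist}(t,\mathbb Z)-1\big).$$

The function $P$ vanishes within $1/16$ of $\mathbb Z$ and equals $1$ at distance at least $1/8$. The integer translates of $\pi$ sum to one, with $\pi=1$ on $[-\frac14,\frac14]$ and $\pi=0$ outside $(-\frac34,\frac34)$.

The *interpolant* of a table $z$ on $\mathbb Z^n$ is $\sum_k z(k)\prod_i\pi(t_i-k_i)$. It is smooth, it is cheap if $z$ is, and it equals $z(k)$ when $\|t-k\|_\infty\le1/4$.

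Our hard instances are compositions of boundedly many piecewise polynomials. The chain rule gives derivative bounds of polynomial bit length for them, which we do not record.

## 3 Counting Hardness of Descent

Let $a(0),\dots,a(N-1)$ be cheap bits, where $N$ may be exponential. We build a valley that moves up by one unit whenever $a(i)=1$, so its end reveals the sum of the bits. Encoding a computation in a valley is standard [6, 10].

The difficulty is that a cheap gradient cannot know the partial sums. It must contain a parallel valley for every incorrect partial sum, and these valleys also end in stationary points. We raise every incorrect valley above the start while keeping the gradient cheap.

### 3.1 Objective Function Construction

Put $a(i)=0$ for all other integers $i$, and let

$$C(X)=\sum_{i=0}^{N-1}a(i)\,s(X-i).$$

Thus $C=0$ on $(-\infty,0]$, $0\le C\le N$, $0\le C'\le2$, and $C(N)=\sum_ia(i)$. For $(X,Y)\in\mathbb R^2$, write $w=Y-C(X)$, $k=\lfloor w\rfloor$ and $e=\sigma(w-k)$. Define

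$$H=k^2+e(2k+1)+2\big(e\,C(X)-C(eX)\big),\qquad D=H+(2N+1)P(w). \tag{4}$$

**Lemma 1.** *The function $D(X,Y)$ has the following properties.*

1. *It is smooth and nonnegative, and its gradient is cheap.*
2. *If $|w-j|\le1/4$ for an integer $j$, then $D=j^2+(2N+1)P(w)$.*
3. *If $D<1$, then $|w|<1/8$ and $\partial_XD+C'(X)\,\partial_YD=0$.*
4. *For $X\le0$, it depends on neither $X$ nor $a$.*

*Proof.* If $w-k\le1/4$, then $e=0$ and $H=k^2$. If $w-k\ge3/4$, then $e=1$ and $H=(k+1)^2$. This proves property 2. It also shows that $H$ is constant near the curves where $k$ jumps, so $D$ is smooth.

Since $k^2+e(2k+1)=(1-e)k^2+e(k+1)^2\ge0$, we have $H\ge-2N$. Hence $D\ge1$ when $\mathrm{dist}(w,\mathbb Z)\ge1/8$. Together with property 2, this gives $D\ge0$ and shows that $D<1$ forces $|w|<1/8$. Near such a point $D$ is a function of $w$ alone, which proves property 3. Property 4 holds because $C(X)=C(eX)=0$ for $X\le0$.

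It remains to compute the gradient. With $i=\lfloor X\rfloor$, we have $C'(X)=a(i)s'(X-i)$, and the fractional part of $w$ is
$$\{w\}=\{Y-a(i)s(X-i)\}.$$
So $e$, $P(w)$ and their gradients are cheap. If $w\in\mathbb Z$, then $\nabla H=0$. Otherwise,

$$\nabla H=\big(2(k+C(X))+1\big)\nabla e+2e\,C'(X)\nabla X-2C'(eX)\nabla(eX).$$

The quantities $k$ and $C(X)$ occur here only through their sum, which equals $Y-\{w\}$ and is cheap. ∎

### 3.2 Hardness Result

**Theorem 1.** *Descent is #P-hard for $n=2$.*

*Proof.* Fix any $\Gamma\ge0$. On $B=[0,N]\times[-1,N+1]$, take
$$F(X,Y)=-X+(\Gamma+N+1)\,D(X,Y),\qquad\theta_0=(0,0),\qquad\epsilon=\tfrac14 .$$
Then $F(\theta_0)=0$ and $F\ge-N$.

Let $(X,Y)$ be $\epsilon$-stationary with $F(X,Y)\le\Gamma$. Then $D<1$, so $|Y-C(X)|<1/8$. If $X<N$, the direction $\xi=(1,C'(X))$ is feasible, has $\|\xi\|_1\le3$, and satisfies $\dot F^\intercal\xi=-1$ by Lemma 1. This contradicts (2). Hence $X=N$, and rounding $Y$ gives $\sum_ia(i)$. ∎

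To interpret Theorem 1, we record the standard upper bound for integration.

**Lemma 2.** *Under Assumptions 1 and 2, given rational $\theta\in B$ and $\delta>0$, one can approximate $F(\theta)-F(\theta_0)$ within $\delta$ in polynomial time with one #P query.*

*Proof.* The difference equals $\int_0^1\dot F(\theta_0+t(\theta-\theta_0))^\intercal(\theta-\theta_0)\,dt$. The integrand is cheap, bounded and Lipschitz, so a Riemann sum with exponentially many nodes has error at most $\delta/2$. Round each value to a multiple of $\delta/2$, and shift and scale the values to nonnegative integers. A sum of exponentially many cheap nonnegative integers is in #P. ∎

**Corollary 1.** *Under Assumptions 1 and 2, in any dimension, $F(\theta)-F(\theta_0)$ can be approximated within $\delta$ in polynomial time from one solution of a two-dimensional Descent instance. Moreover, unless the polynomial hierarchy equals NP, Descent does not reduce to any total search problem with polynomial-time verifiable solutions. This includes all problems in PLS and PPAD.*

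*Proof.* The first claim combines Lemma 2 and Theorem 1. For the second, such a reduction would let a nondeterministic machine answer #P queries by guessing and verifying solutions. Then $\mathrm P^{\#\mathrm P}\subseteq\mathrm{NP}$, and the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ by Toda's theorem [15]. ∎

**Remark 2.** The instance in Theorem 1 is solved by a single objective evaluation, because $D(N,0)=C(N)^2$. Even a very rare evaluation, as advocated in [17], can therefore decide whether an instance is tractable.

**Remark 3.** Two dimensions are necessary unless the polynomial hierarchy collapses. For $n=1$, take a grid of mesh at most $\epsilon/L$ containing $\theta_0$ and both endpoints. The first $\epsilon$-stationary grid point downhill from $\theta_0$ solves Descent, and binary search with an NP oracle finds it.

## 4 Completeness Analysis

We determine the exact complexity of Descent in three steps.

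1. *Membership.* Coordinate descent with numerical integration is a local search with a counting oracle. See Lemma 3.
2. *A model for local search.* Any such search can be arranged to retain only one count at a time. See Lemma 4.
3. *Simulation.* Two copies of (4) take turns holding this count, and every point below the start has a descent direction until the search ends. See Lemma 5.

### 4.1 Membership

**Lemma 3.** *Under Assumptions 1 and 2, Descent is in $\mathrm{PLS}^{\#\mathrm P}$, even when $n$ is part of the input.*

*Proof.* Take a grid of mesh $h\le\epsilon/L$ containing $\theta_0$ and the corners of $B$. At a grid point that is not $\epsilon$-stationary, the gradient identifies a feasible coordinate step of length $h$ that decreases $F$ by at least $\epsilon h-Lh^2/2\ge\epsilon h/2$.

By Lemma 2, a circuit with #SAT gates computes a fixed-precision approximation $\hat F$ of $F-F(\theta_0)$, with error at most $\epsilon h/8$ and $\hat F(\theta_0)=0$. Call a grid point admissible if it is $\theta_0$ or satisfies $\hat F\le-\epsilon h/8$. Admissible points have $F\le F(\theta_0)$.

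Give an admissible point the cost $\hat F$. Its neighbor is itself if it is $\epsilon$-stationary, and is the result of the coordinate step otherwise. That step lowers $\hat F$ by at least $\epsilon h/4$, so it preserves admissibility. Give every other string a positive cost and the neighbor $\theta_0$. After shifting and scaling the costs to integers, every solution of (3) is admissible and $\epsilon$-stationary. ∎

### 4.2 A Model for Local Search with Counting

**Lemma 4.** *From an instance of (3) with #SAT gates, one can construct in polynomial time integers $N,Q,T$, cheap bits $a_q(i)$ for $0\le q<Q$ and $0\le i<N$, and cheap maps*
$$\mathrm{rank}:\mathbb Z^2\to\{-1,\dots,T\},\qquad \mathrm{next}:\mathbb Z^2\to\{0,\dots,Q-1\}$$
*with the following properties. Write $\#q=\sum_ia_q(i)$, where $a_q=0$ for all other integers $q$.*

1. *$\#0=0$ and $\mathrm{rank}(0,0)=0$.*
2. *If $0\le t<T$ and $\mathrm{rank}(q,\#q)\ge t$, then $q^+=\mathrm{next}(q,\#q)$ satisfies $\mathrm{rank}(q^+,\#q^+)\ge t+1$.*
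3. *If $\mathrm{rank}(q,\#q)=T$, then a solution of (3) can be read from $q$.*

*Proof.* Pad both circuits to have exactly $r\ge1$ counting gates. Consider the computation that, given $u$, evaluates $\mathrm{cost}(u)$, then $v=\mathrm{nbr}(u)$, and then $\mathrm{cost}(v)$. It makes $3r$ queries.

A *record* is a tuple $(u;\phi_1,\dots,\phi_j)$, where $j\le3r$ and the $\phi_i$ are queries. Encode records by integers $q<Q$, with $0$ encoding $u=0^d$ and the empty list. Choose $b$ larger than every possible answer. Let
$$\#q=\sum_{i=1}^j b^{i-1}\,\#\mathrm{SAT}(\phi_i),$$
and let $\#q=0$ if $q$ encodes no record. This function is in #P, which provides $N$ and $a_q$.

Given $(q,y)$, read the base-$b$ digits of $y$ as claimed answers. Call $(q,y)$ *valid* if $q$ encodes a record, $0\le y<b^j$, and the computation on $u$ with these answers has $\phi_1,\dots,\phi_j$ as its first $j$ queries. Computing costs from the claimed answers, set

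$$\mathrm{rank}(q,y)=\begin{cases}-1&\text{if not valid},\\ j&\text{if valid and }j<r,\\ T&\text{if valid, } j=3r\text{ and }\mathrm{cost}(v)\ge\mathrm{cost}(u),\\ (K-\mathrm{cost}(u))(3r+1)+j&\text{otherwise},\end{cases}$$

where $T=(K+1)(3r+1)$. Only the third case gives the value $T$.

For a valid pair with $j<3r$, let $\mathrm{next}$ append the next query. If $j=3r$ and the rank is below $T$, let it return $(v;\phi_{2r+1},\dots,\phi_{3r})$. At rank $T$ let it return $q$, and on invalid pairs let it return $0$.

When $y=\#q$, the claimed answers are true. If this pair is valid, then so is $(q^+,\#q^+)$. Appending a query raises the rank. Passing to $v$ lowers the cost by at least one, so it raises the rank by at least $(3r+1)-2r$. The three properties follow. ∎

### 4.3 Objective Function Construction

Let $C_q$ and $D_q$ be the functions of Section 3 for the bits $a_q$. For real $q$, let $\hat q$ be a nearest integer and put $\chi(q)=1-s(8\,\mathrm{dist}(q,\mathbb Z)-1)$. We call a pair $(q,y)$ a *register*, and define

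$$R(X,q,y)=D_{\hat q}\big(\chi(q)X,\;y\big)+s(X+1)P(q).$$

Where $\hat q$ jumps, $\chi$ vanishes on a neighborhood. By Lemma 1, $R$ is therefore smooth and nonnegative, and its gradient is cheap. Also, $R(-1,q,y)$ does not depend on $q$.

Suppose $R<1$. If $X\ge0$, then $P(q)<1$, so $\chi=1$ near $q$ and

$$|q-\hat q|<\tfrac18,\qquad |y-C_{\hat q}(X)|<\tfrac18. \tag{5}$$

If $X<0$, then $|y|<1/8$ and the first term of $R$ does not depend on $X$. In both cases, Lemma 1 gives

$$\partial_XR+C_{\hat q}'(X)\,\partial_yR=s'(X+1)P(q). \tag{6}$$

The objective has five parameters: a clock $x\in[0,5T]$ and two registers in $[-1,Q]\times[-1,N+1]$. For $0\le t<T$, round $t$ is the interval $x\in[5t,5t+5]$. In this round, $(q,y)$ denotes register number $t\bmod2$, and $(q',y')$ denotes the other register.

Let $\mathrm{Next}$ be the interpolant of $\mathrm{next}$. Let $I_t$ be the interpolant of the indicator of $\{\mathrm{rank}<t\}$. In round $t$, put $\rho_j=s(x-5t-j+1)$ for $j=1,\dots,5$, and

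$$W=Q(1-\rho_1+\rho_4),\qquad X'=-1+(N+1)\rho_2,\qquad X=N-(N+1)\rho_5 .$$

Define

$$\begin{aligned}U={}&R(X,q,y)+R(X',q',y')+(1-\rho_4)\,I_t(q,y)+\rho_3\,I_{t+1}(q',y')\\&+s\big(16(|q'-\mathrm{Next}(q,y)|-W)\big).\end{aligned} \tag{7}$$

We call the last term the *link*. Phase $j$ is the unit interval on which $\rho_j$ rises from $0$ to $1$. The five phases load the next record, count it, test its rank, release the old record, and run the old count backwards. The last phase uses Bennett's idea of uncomputation [2]. It is needed because $q$ can change freely only after its count has been undone.

Every term of (7) is nonnegative and smooth, with a cheap gradient. For the link, note that $W\ge0$ gives
$$s(16(|d|-W))=s(16(d-W))+s(16(-d-W)).$$
The link vanishes on the box when $W=Q$. At $x=5t+5$, we thus have
$$U=R(-1,q,y)+R(N,q',y')+I_{t+1}(q',y'),$$
which is also the expression at the start of the next round. The first two derivatives of every $\rho_j$ vanish there, so $U$ is smooth on the whole box.

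**Lemma 5.** *At every point with $U<1$ and $x<5T$, there is a feasible direction $\xi$ with clock component $1$, with $\|\xi\|_1\le2Q+4N+5$, and with $\nabla U^\intercal\xi\le0$.*

*Proof.* Every term of (7) is below one. Hence (6) applies to both registers, and $y$ and $y'$ lie in the interior of their intervals. In each phase we specify at most one component of $\xi$ besides the clock, and set the others to zero.

*Phase 1.* Here $X'=-1$ and $\rho_3=0$, so only the link depends on $x$ or $q'$. Move $q'$ towards $\mathrm{Next}(q,y)$ at speed $Q\rho_1'$. This is feasible and keeps the argument of the link constant. If $q'=\mathrm{Next}(q,y)$, do not move $q'$, since the gradient of the link is then zero.

*Phase 2.* Here $X=N$ and $W=0$. By (5), $\mathrm{Next}(q,y)$ is the integer $\mathrm{next}(\hat q,\#\hat q)$. The link is below one, so $q'$ is within $1/16$ of this integer and $P(q')=0$. Give $y'$ the velocity $(N+1)\rho_2'\,C'_{\hat q'}(X')$. Only $R(X',q',y')$ depends on $x$ or $y'$, and its derivative is zero by (6).

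*Phase 3.* Here $X=X'=N$ and $W=0$. As in Phase 2, $\hat q'=\mathrm{next}(\hat q,\#\hat q)$. By (5) and $I_t(q,y)<1$, we have $\mathrm{rank}(\hat q,\#\hat q)\ge t$. Lemma 4 gives $\mathrm{rank}(\hat q',\#\hat q')\ge t+1$. Applying (5) to the second register yields $I_{t+1}(q',y')=0$. Hence $\partial_xU=0$.

*Phase 4.* The coefficient $1-\rho_4$ decreases and $W$ increases. Hence $\partial_xU\le0$.

*Phase 5.* The link and $(1-\rho_4)I_t$ vanish identically. Give $y$ the velocity $-(N+1)\rho_5'\,C'_{\hat q}(X)$. By (6),
$$\nabla U^\intercal\xi=-(N+1)\rho_5'\,s'(X+1)P(q)\le0 .$$

The bound on $\|\xi\|_1$ follows from $\rho_j'\le2$ and $C_q'\le2$. ∎

### 4.4 Completeness Result

**Theorem 2.** *Descent is $\mathrm{PLS}^{\#\mathrm P}$-complete for every $n\ge5$. Hardness holds for smooth objectives. It persists if the descent requirement is weakened to*
$$F(\theta)-\min_BF\le\gamma\,\big(F(\theta_0)-\min_BF\big) \tag{8}$$
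*for any prescribed $\gamma\ge1$ of polynomial bit length. The same weakening is allowed in Theorem 1.*

*Proof.* Membership is Lemma 3. For hardness, fix $\Gamma\ge0$ and take
$$F=-x+(\Gamma+5T+1)\,U,\qquad\theta_0=0,\qquad\epsilon=\frac1{2Q+4N+6}.$$
Property 1 of Lemma 4 gives $U(\theta_0)=0$. Thus $F(\theta_0)=0$, and $F\ge-5T$.

Let $\theta$ be $\epsilon$-stationary with $F(\theta)\le\Gamma$. Then $U<1$. If $x<5T$, Lemma 5 gives a feasible direction with $\dot F^\intercal\xi\le-1<-\epsilon\|\xi\|_1$, contrary to (2).

Hence $x=5T$, where $R(N,q',y')<1$ and $I_T(q',y')<1$. By (5), $\mathrm{rank}(\hat q',\#\hat q')=T$, so $\hat q'$ contains a solution of (3). For $n>5$, add unused coordinates.

Finally, (8) implies $F(\theta)\le5T\gamma$, so it suffices to take $\Gamma=5T\gamma$. In Theorem 1, take $\Gamma=N\gamma$. ∎

**Remark 4.** Without counting gates we may take $a_q\equiv0$, and then $F$ itself is cheap. Lemma 3 needs no oracle when $F$ is cheap. The same proof therefore shows that Descent with a cheap objective is PLS-complete. Removing the objective adds exactly a counting oracle to the complexity of the problem.

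## 5 Quasi-likelihood Objectives

We now return to (1), with $V$ cheap, Lipschitz and bounded away from zero. We proceed in three steps.

1. We approximate any smooth objective with a cheap gradient using boundedly many one-dimensional integrals. See Lemma 6.
2. We make their limits affine and merge their integrands into one variance function. See Lemma 7.
3. We deduce the complexity of both problems for (1). See Theorems 4 and 5.

Throughout this section, the constants hidden by $O(\cdot)$ have polynomial bit length and can be computed from the instance.

### 5.1 Representation by One-dimensional Integrals

**Definition 3.** A *gate* is a cheap function $\mathbb R\to\mathbb R$ whose derivative is cheap and is Lipschitz on bounded intervals, with known bounds. A *network* is a function obtained from the coordinates by affine combinations and gates. An *integral network* is a sum $\sum_{j=1}^m\Phi_j(\omega_j(\theta))$, where the $\omega_j$ are networks and the derivatives $\Phi_j'$ are cheap and Lipschitz on bounded intervals, with known bounds. Its *size* is $m$ plus the number of gates.

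The functions $\Phi_j$ need not be cheap. Products of networks are networks, since squaring is a gate.

Tables can be stored in networks of bounded size, by a device related to Kolmogorov's superposition theorem [12]. Let $B=[0,1]^n$, let $1/h$ be an integer, and put $\pi_p(\theta)=\prod_i\pi((\theta_i-p_i)/h)$ for $p\in h\mathbb Z^n$. Only grid points in $B$ contribute on $B$.

Split the grid into $2^n$ classes $c$ according to the parities of $p/h$, and let $\beta_c=\sum_{p\in c}\pi_p$. This is a product of $n$ periodic gates. Within a class, the supports of the $\pi_p$ are separated by gaps. Hence there is a map $p_c(\theta)$, consisting of one staircase gate per coordinate, that equals $p$ on the support of $\pi_p$ for each $p\in c$.

Let $\iota$ be the affine function that numbers the grid points of $B$ lexicographically as $0,2,4,\dots$. For a cheap table $z$, interpolation gives a gate $\tau$ with $\tau(\iota(p))=z(p)$. On $B$,

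$$\sum_pz(p)\,\pi_p=\sum_c\beta_c\cdot\tau(\iota(p_c)). \tag{9}$$

The right side is a network whose size depends only on $n$.

We cannot apply (9) to the values of $F$, because they are not cheap. We instead use the weights $\beta_c$ to divide a path of integration among neighboring grid points.

**Lemma 6.** *Fix $n$. Suppose $F$ satisfies Assumptions 1 and 2 and has an $L$-Lipschitz Hessian. Given $\delta>0$, one can construct in polynomial time an integral network $G$, of size depending only on $n$, such that for some constant $c_0$ the function $F-G-c_0$ and its partial derivatives are bounded by $\delta$ on $B$.*

*Proof.* After an affine change of variables, $B=[0,1]^n$. Define a cheap Lipschitz function $f$ by
$$f(\iota(p)+t)=\dot F(tp)^\intercal p\qquad(p\text{ a grid point of }B,\ 0\le t\le1),$$
interpolating linearly in the gaps and extending by constants.

Number the classes $1,\dots,2^n$. Put $t_0=0$ and $t_c=\beta_1+\dots+\beta_c$, so that $t_{2^n}=1$. Define
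$$J_c(\theta)=\int_{\iota(p_c)+t_{c-1}}^{\iota(p_c)+t_c}f,\qquad E=F-F(0)-\sum_cJ_c .$$
Each $J_c$ is an integral network of bounded size, and $\nabla E$ is cheap.

Where $\beta_c>0$, the point $p_c$ is locally constant and $J_c=F(t_cp_c)-F(t_{c-1}p_c)$. There $\nabla J_c$ is locally $O(h^{-2})$-Lipschitz. Where $\beta_c=0$, we also have $\nabla\beta_c=0$, so $J_c$ and $\nabla J_c$ vanish. Since $\nabla J_c$ is continuous, $\nabla E$ is $O(h^{-2})$-Lipschitz on $B$.

Next, $F(\theta)-F(0)=\sum_c[F(t_c\theta)-F(t_{c-1}\theta)]$. Therefore
$$E(\theta)=\sum_{c:\,\beta_c>0}\Big([F(t_c\theta)-F(t_cp_c)]-[F(t_{c-1}\theta)-F(t_{c-1}p_c)]\Big).$$
Each bracket is an increment of $F$ along a segment of length $O(h)$. The midpoint rule computes it from one gradient with error $O(h^3)$. Thus we have a cheap approximation $\hat E$ of $E$ with error $O(h^3)$.

Take $1/h$ to be a perfect square. On a second grid, of mesh $h'=h^{5/2}$, define
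$$\bar E(\theta)=\sum_p\pi_p(\theta)\big(\hat E(p)+\nabla E(p)^\intercal(\theta-p)\big).$$
By (9), this is a network of bounded size. On the support of $\pi_p$, the affine factor differs from $E$ by $O(h^3+h^{-2}h'^2)=O(h^3)$, and its gradient differs from $\nabla E$ by $O(h^{-2}h')$. Since $\sum_p\pi_p=1$ and $\nabla\pi_p=O(1/h')$,
$$\bar E-E=O(h^3),\qquad\nabla\bar E-\nabla E=O(h^{-2}h'+h^3/h')=O(h^{1/2}).$$
Take $G=\bar E+\sum_cJ_c$ with $h$ sufficiently small. ∎

### 5.2 Construction of the Variance Function

**Definition 4.** A function $\tilde F$ on a box $B\times B'$, together with a tolerance $\eta>0$, is a *$\delta$-lift* of $F$ if the following hold for some constant $c_0$.

1. $\tilde F(\theta,u)\ge F(\theta)+c_0-\delta$ everywhere.
2. For each rational $\theta$, one can compute in polynomial time a $u$ with $\tilde F(\theta,u)\le F(\theta)+c_0+\delta$.
3. If $(\theta,u)$ is $\eta$-stationary for $\tilde F$, then $\theta$ is $\delta$-stationary for $F$.

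An approximation of values and partial derivatives within $\delta/2$ is a $\delta$-lift with no new variables. Lifts also compose: a $\min(\delta,\eta)$-lift of $\tilde F$ is a $2\delta$-lift of $F$.

The next proof enforces gates by quadratic penalties, an idea used for quadratic programs in [7].

**Lemma 7.** *Given $\delta>0$ and an integral network of fixed size and dimension, one can construct in polynomial time a $\delta$-lift of the form (1). Its numbers of parameters and observations depend only on that size and dimension.*

*Proof.* We first remove the gates one at a time. Choose a gate $\tau(\ell(\theta))$ whose input $\ell$ is affine. Write the integral network as $G(\theta)=G_1(\theta,\tau(\ell(\theta)))$, where $G_1(\theta,u)$ has one fewer gate. Let $u$ range over an interval that contains all values of $\tau\circ\ell$ with a margin of one. Put
$$G_M(\theta,u)=G_1(\theta,u)+\tfrac M2\big(u-\tau(\ell(\theta))\big)^2 .$$

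Let $\Lambda$ bound $|\partial_uG_1|$. Then $G_M\ge G-\Lambda^2/(2M)$, and $G_M=G$ at $u=\tau(\ell)$.

Suppose $(\theta,u)$ is $\eta$-stationary for $G_M$, with $\eta\le1$. Moving $u$ towards $\tau(\ell)$ is feasible, so $|u-\tau(\ell)|\le(\Lambda+1)/M$. For $M>\Lambda+1$, the coordinate $u$ is therefore interior, and
$$M(u-\tau(\ell))=-\partial_uG_1+O(\eta).$$
It follows that
$$\nabla_\theta G_M=\nabla_\theta G_1-M(u-\tau(\ell))\nabla(\tau\circ\ell)=\nabla G(\theta)+O(\eta+1/M).$$
So $G_M$ is a lift of any prescribed accuracy once $M$ is large and $\eta$ is small.

Now expand the penalty. The terms $\frac M2u^2$ and $\frac M2\tau(\ell)^2$ already have the form $\Phi(\text{affine})$. In the cross term, replace $u\,\tau(\ell)$ by
$$\frac1\kappa\int_{\ell}^{\ell+\kappa u}\tau .$$
This is a difference of two terms of the same form. The replacement changes values and gradients by $O(M\kappa)$, and we choose $\kappa$ after $M$. We have obtained a lift with one fewer gate.

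After a fixed number of such steps, we reach a lift $\sum_j\Phi_j(\ell_j)$ in which every $\ell_j$ is affine. Add one term with $\Phi_j=0$ so that $\sum_j\ell_j=0$. Choose $b\ge1$ with $|\ell_j|\le b$ on the box, and choose $A\ge1+\max_j\max_{[-b,b]}|\Phi_j'|$. Set
$$V(\mu)=\frac{\mu}{A+\Phi_j'(\mu-3bj)}\qquad\text{for }|\mu-3bj|\le b,\quad j=1,2,\dots$$
Interpolate linearly between these disjoint intervals, and extend by constants. Then $V$ is cheap, Lipschitz and bounded away from zero.

Give observation $j$ the response $0$ and the affine predictor $3bj+\ell_j$. Its contribution to (1) is $A\ell_j+\Phi_j(\ell_j)$ plus a constant. The terms $A\ell_j$ cancel in the sum. ∎

Lemmas 6 and 7 together give the following.

**Theorem 3.** *For every $n$ there are $n'$ and $m'$ with the following property. Suppose $F$ has $n$ parameters, satisfies Assumptions 1 and 2, and has an $L$-Lipschitz Hessian. Given $\delta>0$, one can construct in polynomial time a $\delta$-lift of $F$ of the form (1), with $n'$ parameters and $m'$ observations.*

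### 5.3 Complexity Results

**Theorem 4.** *There are absolute constants $n$ and $m$ for which Descent on objectives of the form (1) is $\mathrm{PLS}^{\#\mathrm P}$-complete.*

*Proof.* Membership is Lemma 3. For hardness, take the five-dimensional instance of Theorem 2 with $\Gamma=2$, and apply Theorem 3 with $\delta=\epsilon$. Start the lift at the point $(\theta_0,u_0)$ supplied by Definition 4. Any solution $(\theta,u)$ of Descent for the lift has $\theta$ $\epsilon$-stationary and $F(\theta)\le F(\theta_0)+2\delta\le\Gamma$. By the proof of Theorem 2, it yields a solution of (3). ∎

We finish with stationarity alone. Its PPAD-hardness for general gradient circuits is due to [14]. To obtain the form (1), we give a direct construction that is already an integral network.

PPAD is defined by the problem End-of-Line [13]. Its input is a directed graph on $\{0,\dots,N-1\}$ with in- and out-degrees at most one, described by cheap successor and predecessor maps. Vertex $0$ has out-degree one and in-degree zero. A solution is another vertex whose in- and out-degrees differ.

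We use two known facts. Finding an approximate fixed point of a cheap Lipschitz self-map of a box is in PPAD [5, 13]. Conversely, from an End-of-Line instance one can construct a cheap Lipschitz map $\Psi:[0,1]^2\to[0,1]^2$ and a number $\eta>0$ such that every $\theta$ with $\|\Psi(\theta)-\theta\|_\infty\le\eta$ yields a solution [3].

**Lemma 8.** *From an End-of-Line instance one can construct cheap Lipschitz functions $f_1,f_2$, with $|f_1|\le2N^2$ and $|f_2|\le N^2$, such that every rational $t$ either yields a solution in polynomial time or satisfies*
$$f_1(t)-f_1(t-1)+f_2(t)-f_2(t-N)=1. \tag{10}$$

*Proof.* We route each edge along a row and a column of a grid, as is customary [3, 6]. Brackets denote indicators. For an integer $t\equiv Ni+j\pmod{N^2}$ with $0\le i,j<N$, set
$$\begin{aligned}f_1(t)&=Ni+j+N^2\,\mathrm{out}(i)\big([i\le j]-[\mathrm{succ}(i)\le j]\big),\\ f_2(t)&=N^2\,\mathrm{in}(j)\big([\mathrm{pred}(j)\le i]-[j\le i]\big).\end{aligned}$$
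Interpolate linearly between integers.

The two differences of indicators vanish at $j=N-1$ and at $i=N-1$, respectively, so they produce no wraparound terms. At an integer $t$, the left side of (10) is thus
$$1-N^2[i=j=0]+N^2\mathrm{out}(i)\big([i=j]-[\mathrm{succ}(i)=j]\big)+N^2\mathrm{in}(j)\big([\mathrm{pred}(j)=i]-[i=j]\big).$$
The two terms that indicate an edge $i\to j$ cancel. What remains is
$$1+N^2[i=j\ne0]\big(\mathrm{out}(i)-\mathrm{in}(i)\big).$$
So (10) can fail at a real $t$ only if $\lfloor t\rfloor$ or $\lceil t\rceil$ identifies a solution. ∎

Lemma 8 lets a gradient follow the signs of an arbitrary vector field outside an exceptional set, in the spirit of Alberti's theorem [1]. Here every exceptional point reveals a solution.

**Theorem 5.** *There are absolute constants $n$ and $m$ for which Stationary on objectives of the form (1) is PPAD-complete.*

*Proof.* For membership, let $\theta^+$ be the projection of $\theta-\dot F(\theta)$ onto $B$. The vector $\theta-\dot F(\theta)-\theta^+$ is normal to $B$ at $\theta^+$. Hence $\theta^+$ is $\epsilon$-stationary whenever $\|\theta^+-\theta\|_2\le\epsilon/(1+L)$, and finding such a $\theta$ is in PPAD.

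For hardness, take $\Psi,\eta,f_1,f_2$ from the same End-of-Line instance. For $\lambda>0$, define
$$S(t,z)=\lambda\int_{t/\lambda-z}^{t/\lambda}f_1+\lambda\int_{t/\lambda-Nz}^{t/\lambda}f_2 .$$
Then $|\partial_zS|\le2\lambda N^3$ and $\partial_tS(t,0)=0$. By (10), $\partial_tS(t,1)=1$ unless $t/\lambda$ yields a solution.

Choose a mesh $h$ such that $\theta-\Psi(\theta)$ changes by less than $\eta$ over distance $h$, both in the maximum norm. Let
$$z_i(\theta)=\sum_p[p_i>\Psi_i(p)]\,\pi_p(\theta).$$
By (9), $z_i$ is a network of bounded size, and its partial derivatives are at most $4/h$ in absolute value. With $\lambda=h/(64N^3)$, define on $[0,1]^2$ the integral network
$$F(\theta)=\sum_{i=1}^2\Big(S(\theta_i,z_i(\theta))-\frac{\theta_i}2\Big).$$
It satisfies $\big|\partial_iF-\partial_tS(\theta_i,z_i)+\frac12\big|\le\frac14$.

Let $\theta$ be $\frac18$-stationary, and suppose that neither $\theta_1/\lambda$ nor $\theta_2/\lambda$ yields a solution. If $\theta_i-\Psi_i(\theta)>\eta$, then $\theta_i>0$ and $z_i=1$, so $\partial_iF\ge\frac14$. If $\theta_i-\Psi_i(\theta)<-\eta$, then $\theta_i<1$ and $z_i=0$, so $\partial_iF\le-\frac14$. Both cases contradict stationarity.

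Thus $\|\Psi(\theta)-\theta\|_\infty\le\eta$, which yields a solution. Lemma 7 with $\delta=\frac18$ completes the reduction. ∎

**Remark 5.** The hardness results also hold for unconstrained sums of integrals with affine limits, which belong to the class studied in [17]. Stop the proof of Lemma 7 at $G=\sum_j\Phi_j(\ell_j)$. Extend each $\Phi_j'$ by constants outside $[-b,b]$, and add $\frac M2\sum_i\mathrm{dist}(\theta_i,B_i)^2$, where $B_i$ is the $i$th side of the box. The resulting objective is coercive and has a globally Lipschitz gradient.

Since $\nabla G$ is bounded, a point where the new gradient has norm at most $\eta\le1$ lies within $O(1/M)$ of the box. Its projection is $(\eta+O(1/M))$-stationary for $G$. The value of $G$ there exceeds the penalized value by at most $O(1/M)$, which the slack $\Gamma$ absorbs.

## 6 Conclusion

We studied optimization problems in which only the gradient is cheap. Reaching a stationary point without increasing the objective is at least as hard as evaluating the objective, even with two parameters. With five parameters it is exactly as hard as local search with a counting oracle. Quasi-likelihoods of fixed size attain this complexity, while stationarity alone is PPAD-complete for them. Unless the polynomial hierarchy collapses, controlling the optimality gap therefore makes the problem strictly harder.

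These are worst-case results at high accuracy, and the variance functions that we construct are highly irregular. It remains open whether Descent is $\mathrm{PLS}^{\#\mathrm P}$-complete in dimensions two to four, and which restrictions on $V$ lower the complexity of (1).
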